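\documentclass{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defin}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\haus}{\mathcal{H}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cost}{\mathbb{M}_{H,\sigma}}
\newcommand{\env}{\Phi_{H,\sigma}}
\newcommand{\G}{\mathrm{G}(k,n)}
\newcommand{\cur}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\mrestr}{\mathop{\hbox{\vrule height 7pt width 0.5pt depth 0pt
\vrule height 0.5pt width 6pt depth 0pt}}\nolimits}

\title{A short proof of existence in anisotropic\\ branched optimal transport}
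\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellettini and Marchese proved that the anisotropic branched transport problem has a minimizer in the plane and, in higher dimension, for hypermetric norms. We give a short proof which uses only the area formula, the Hahn--Banach theorem and basic measure theory. It applies to every norm in every dimension.
\end{abstract}

\section{Introduction}
This paper gives an elementary proof that optimal networks exist in anisotropic branched transport. In branched transport the price per unit length of a route is a subadditive function of the flow through it, so that particles gain by sharing their routes. In the anisotropic model, proposed by Bellettini and Marchese in \cite{BM}, length is measured with a norm which need not be Euclidean.

The discrete isotropic problem is due to Gilbert \cite{Gil}. It was extended to general measures by Xia \cite{Xia}, who used currents, and by Maddalena, Solimini and Morel \cite{MSM}, who used families of trajectories; an account of both approaches is given in \cite{BCM}. General subadditive costs are treated in \cite{BW,CDMS}.

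We recall the setting of \cite{BM}. Fix $n\ge2$ and two finite positive Borel measures $\mu^-,\mu^+$ on $\R^n$ with the same total mass $m$, and put $\mu\coloneqq\mu^+-\mu^-$. Let $\mathbf R_k(\R^n)$ be the space of rectifiable $k$-currents $R=\cur{E,\tau,\theta}$. Here $E$ is a countably $k$-rectifiable set, $\tau$ is a unit $k$-vector field orienting its tangent planes, and the multiplicity $\theta\in L^1(\haus^k\mrestr E)$ is real valued. Neither the measures nor the currents need have compact support. The competitors are the elements of
\[
\mathcal C\coloneqq\{R\in\mathbf R_1(\R^n):\partial R=\mu\}.
\]

\begin{defin}
A \emph{branching function} is an even, subadditive, lower semicontinuous map $H:\R\to[0,+\infty)$ which vanishes at $0$.
\end{defin}

\begin{defin}
A \emph{$k$-anisotropy} is a continuous map $\sigma$ from the Grassmannian $\G$ to $(0,+\infty)$. Writing $\sigma(\tau)$ for its value on the plane spanned by $\tau$, we set
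\[
\cost(R)\coloneqq\int_E H(\theta)\,\sigma(\tau)\,d\haus^k,\qquad R=\cur{E,\tau,\theta}\in\mathbf R_k(\R^n).
\]
A $1$-anisotropy is \emph{convex} if there is a norm $\|\cdot\|_\sigma$ on $\R^n$ with $\sigma(\tau)=\|\tau\|_\sigma$ for all Euclidean unit vectors $\tau$.
\end{defin}

The anisotropic branched optimal transport problem is
\begin{equation}\label{abot}\tag{ABOT}
\inf\{\cost(R):R\in\mathcal C\}.
\end{equation}

\begin{theorem}\label{main}
Let $\sigma$ be a convex $1$-anisotropy in $\R^n$. Let $H$ be a branching function, non-decreasing on $\R^+$, with $H(y)/y\to+\infty$ as $y\to0^+$. If the infimum in \eqref{abot} is finite, then it is attained.
\end{theorem}

This is the existence theorem of Bellettini and Marchese \cite[Thm.~1.8]{BM}, without their assumption that $(\R^n,\|\cdot\|_\sigma)$ is hypermetric when $n\ge3$. For instance, the maximum norm is allowed. Their proof and ours both follow the direct method, but differ in each of its three steps.
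\begin{enumerate}
\item \emph{Compactness.} In \cite{BM} the multiplicity is bounded through the structure theory of acyclic currents \cite{PS}, and a local flat limit is extracted with the Federer--Fleming theorem. We obtain the bound from one application of the Hahn--Banach theorem, and we only need weak-$*$ convergence of measures.
\item \emph{Rectifiability of the limit.} In \cite{BM} this is quoted from \cite{CDMS}, where it rests on White's rectifiable slices theorem \cite{Whi}. We prove it by testing two slices against one bump function.
\item \emph{Lower semicontinuity.} In \cite{BM} the norm is written as an \emph{integral} of functions $v\mapsto|\xi\cdot v|$, which is possible only for hypermetric norms. We write it as a \emph{supremum} of such functions, which is always possible.
\end{enumerate}

The ideas behind these arguments come from earlier work. The first is the duality proof of the continuous max-flow min-cut theorem of Strang \cite{Str} (see also \cite{Noz}), carried out on a rectifiable set. The second is a one-dimensional version of an argument of Ambrosio and Kirchheim \cite[Sect.~7]{AK}, based on the observation of Jerrard and Soner that slices have bounded variation \cite{JS,Jer}. The third combines semicontinuity by slicing, as in \cite{DH,CDMS}, with the classical lemma on suprema of measures \cite[Lemma~2.35]{AFP}. Local suprema also take the place of an integral geometric formula in the work of De Pauw and Vasilyev \cite{DV} on the Plateau problem in normed spaces. Their existence theorem concerns rectifiable boundaries and relies on White's theory.

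The other main result of \cite{BM}, which is used there to prove existence, identifies $\cost$ with the envelope
\[
\env(R)\coloneqq\inf\Bigl\{\liminf_j\cost(P_j):P_j\text{ polyhedral},\ \F(R-P_j)\to0\Bigr\},
\]
where $\F(T)\coloneqq\inf\{\M(A)+\M(B):T=A+\partial B\}$ is the flat norm and $\M$ is the mass. We do not need this result, but we recover it at the end in a more general form. For $V,L\in\G$, let $J(V,L)$ be the Jacobian of the orthogonal projection $p_L$ restricted to $V$.

\begin{theorem}\label{relax}
Let $1\le k\le n-1$ and let $H$ be a branching function. Let $\sigma$ be a $k$-anisotropy such that $\sigma(V)=\sup_i\int J(V,L)\,d\gamma_i(L)$ for a sequence of finite positive measures $\gamma_i$ on $\G$. Then, on $\mathbf R_k(\R^n)$, the functional $\cost$ is flat lower semicontinuous and equals $\env$.
\end{theorem}

The case of a single measure is \cite[Thm.~1.7]{BM}.

\subsection{Structure of the paper}
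Slices are introduced in Section~\ref{sec:not}, and the multiplicity is bounded in Section~\ref{sec:bound}. Section~\ref{sec:lsc} contains three lemmas on rectifiability and semicontinuity, and Section~\ref{sec:min} completes the proof of Theorem~\ref{main}. Theorem~\ref{relax} is proved in Section~\ref{sec:rem}.

\section{Notation and preliminaries}\label{sec:not}
All sets and functions representing a current are taken to be Borel. The open Euclidean ball is $B(x,r)$, the total variation of a measure $S$ is $|S|$, and $S(\varphi)\coloneqq\int\varphi\,dS$. The space $C^1_b$ consists of the bounded $C^1$ functions on $\R^n$ with bounded gradient, and $C^1_c$ of those with compact support. If $S$ is a finite signed measure and $h:\R\to[0,+\infty)$ is an even Borel function with $h(0)=0$, we put
\[
\M_h(S;U)\coloneqq\sum_{x\in U}h\bigl(S(\{x\})\bigr).
\]
A branching function is countably subadditive along convergent series, because it is subadditive and lower semicontinuous.

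We identify a $1$-current of finite mass with a finite $\R^n$-valued measure $T$, so that $\cur{E,\tau,\theta}=\theta\tau\,\haus^1\mrestr E$. The condition $\partial T=\mu$ means that
\begin{equation}\label{bdry}
\int\nabla\varphi\cdot dT=\int\varphi\,d\mu
\end{equation}
for all $\varphi\in C_c^\infty$. By mollification and cutoff, \eqref{bdry} then holds for all $\varphi\in C^1_b$.

We use the following textbook facts.
\begin{itemize}
\item[(a)] A countably $k$-rectifiable set $E$ is covered, up to an $\haus^k$-null set, by countably many graphs of Lipschitz $C^1$ maps over coordinate $k$-planes. Each graph has the same tangent plane as $E$ at almost every common point \cite[\S11]{Sim}.
\item[(b)] (Area formula, \cite[Thm.~2.91]{AFP}.) If $E$ is countably $1$-rectifiable with unit tangent $\tau$, $f\in C^1(\R^n)$ is Lipschitz and $g$ is nonnegative or integrable on $E$, then
\[
\int_E g\,|\nabla f\cdot\tau|\,d\haus^1=\int_\R\ \sum_{x\in E\cap\{f=t\}}g(x)\,dt.
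\]
\item[(c)] If $\sup_j|T_j|(\R^n)<+\infty$, then along a subsequence $T_j$ and $|T_j|$ converge weakly-$*$ to finite measures $T$ and $\nu$. Moreover $\int u\cdot dT_j\to\int u\cdot dT$ for every bounded, compactly supported Borel field $u$ which is continuous at $\nu$-a.e.\ point \cite[Thm.~1.59, Prop.~1.62]{AFP}.
\end{itemize}

\begin{defin}
Let $T$ be a $1$-current of finite mass with $\partial T=\mu$, and let $f\in C^1(\R^n)$ be Lipschitz. The \emph{slice} of $T$ by $f$ at the level $t\in\R$ is the functional
\begin{equation}\label{slice}
T_t(\varphi)\coloneqq\int_{\{f>t\}}\varphi\,d\mu-\int_{\{f>t\}}\nabla\varphi\cdot dT,\qquad\varphi\in C^1_b.
\end{equation}
If $T_t$ agrees on $C^1_c$ with a finite signed measure, we say that $T_t$ is a measure, and we denote that measure by the same symbol.
\end{defin}

The properties of slices that we need are standard, and we include their proofs.

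\begin{lemma}\label{slicing}
Let $T$ and $f$ be as above.
\begin{enumerate}
\item For every $\varphi\in C^1_b$ and every Borel set $A\subset\R$,
\begin{equation}\label{disint}
\int_A T_t(\varphi)\,dt=\int_{f^{-1}(A)}\varphi\,\nabla f\cdot dT.
\end{equation}
\item If $T=\cur{E,\tau,\theta}$, then for a.e.\ $t$ the slice $T_t$ agrees on $C^1_b$ with the finite measure
\[
S_t\coloneqq\sum_{x\in E\cap\{f=t\}}\theta(x)\sgn\bigl(\nabla f(x)\cdot\tau(x)\bigr)\,\delta_x.
\]
For every Borel set $U$ and every $h$ as above,
\begin{equation}\label{hmass}
\int_\R\M_h(T_t;U)\,dt=\int_{E\cap U}h(\theta)\,|\nabla f\cdot\tau|\,d\haus^1.
\end{equation}
\item If $T$ is concentrated on a countably $1$-rectifiable set $E$, then $T\in\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\eta\in C_c(\R)$ and $\psi(s)\coloneqq\int_{-\infty}^s\eta$. Fubini's theorem, followed by \eqref{bdry} for the test function $\psi(f)\varphi$, gives
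\[
\int_\R\eta(t)\,T_t(\varphi)\,dt=\int\psi(f)\varphi\,d\mu-\int\psi(f)\nabla\varphi\cdot dT=\int\eta(f)\,\varphi\,\nabla f\cdot dT.
\]
Hence the two sides of \eqref{disint} define the same measure on $\R$.

(2) By (b), $S_t$ is finite for a.e.\ $t$ and satisfies \eqref{disint} and \eqref{hmass} in place of $T_t$. Thus for a.e.\ $t$ we have $S_t(\varphi)=T_t(\varphi)$ for all $\varphi$ in a countable dense subset of $C^1_c$. The equality extends to $C^1_c$ by density and to $C^1_b$ by cutoff.

(3) Since $\varphi$ is arbitrary in \eqref{disint}, the measure $\nabla f\cdot T$ restricted to $f^{-1}(A)$ is zero whenever $A$ is Lebesgue null. The coordinate functions map $\haus^1$-null sets to null sets, so $|T|\ll\haus^1$. By the Radon--Nikodym theorem, $T=v\,\haus^1\mrestr E$ for an integrable field $v$. Let $\Gamma=\{x:x_i=g_i(x_l)\text{ for all }i\ne l\}$ be one of the graphs in (a). Choosing $f(x)=x_i-g_i(x_l)$ and $A=\{0\}$, we get $\nabla f\cdot v=0$ a.e.\ on $E\cap\Gamma$. These $n-1$ gradients span the normal space of $\Gamma$, so $v$ is a.e.\ tangent to $E$.
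\end{proof}

\section{A bound on the multiplicity}\label{sec:bound}
The net flow across any cut is at most $m$. By duality, no part of the network has to carry more than this.

\begin{proposition}\label{trunc}
For every $R=\cur{E,\tau,\theta}\in\mathcal C$ there is $\cur{E,\tau,\theta'}\in\mathcal C$ with $|\theta'|\le\min\{|\theta|,m\}$.
\end{proposition}

\begin{proof}
Put $c\coloneqq\min\{|\theta|,m\}$, and slice $R$ by a function $f\in C_c^\infty$. By definition $R_t(1)=\mu(\{f>t\})$, which has modulus at most $m$. Together with Lemma~\ref{slicing}(2), this gives for a.e.\ $t$
\[
|R_t(1)|\le\min\Bigl\{m,\sum_{E\cap\{f=t\}}|\theta|\Bigr\}\le\sum_{E\cap\{f=t\}}c.
\]
By \eqref{bdry}, \eqref{disint} and the area formula,
\[
\Bigl|\int f\,d\mu\Bigr|=\Bigl|\int_\R R_t(1)\,dt\Bigr|\le\int_E|\nabla f\cdot\tau|\,c\,d\haus^1.
\]
Therefore $\nabla f\cdot\tau\mapsto\int f\,d\mu$ is a well defined linear functional of norm at most $1$ on a subspace of $L^1(c\,\haus^1\mrestr E)$. By the Hahn--Banach theorem there is a Borel function $g$ with $|g|\le1$ such that
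\[
\int f\,d\mu=\int_E(\nabla f\cdot\tau)\,g\,c\,d\haus^1\qquad\text{for all }f\in C_c^\infty.
\]
Take $\theta'\coloneqq gc$.
\end{proof}

\section{Rectifiability and lower semicontinuity}\label{sec:lsc}
\subsection{Limits of atomic measures}
We start with closure and semicontinuity in dimension zero (compare \cite{CDMS}).

\begin{lemma}\label{atomic}
Let $H$ be as in Theorem~\ref{main}. Let $S_j$ be finite, purely atomic signed measures on $\R^n$ such that $S(\varphi)\coloneqq\lim_jS_j(\varphi)$ exists for every $\varphi\in C^1_c$, and
\[
\Lambda\coloneqq\liminf_j\bigl(|S_j|(\R^n)+\M_H(S_j;\R^n)\bigr)<+\infty.
\]
Then $S$ is a purely atomic measure with $|S|(\R^n)\le\Lambda$, and
\begin{equation}\label{lsc0}
\M_H(S;U)\le\liminf_j\M_H(S_j;U)\qquad\text{for every open set }U.
\end{equation}
\end{lemma}

\begin{proof}
Since $|S(\varphi)|\le\Lambda\sup|\varphi|$, the functional $S$ is a measure with $|S|(\R^n)\le\Lambda$.

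Given $\varepsilon>0$, choose $\delta>0$ with $y\le\varepsilon H(y)$ on $[0,\delta]$, and let $F_j\coloneqq\{x:|S_j|(\{x\})>\delta\}$. Along a subsequence, $F_j$ has at most $(\Lambda+1)/\delta$ points and $|S_j|(\R^n\setminus F_j)\le\varepsilon(\Lambda+1)$. Along a further subsequence, the number of these points is constant and each of them converges or tends to infinity. Let $F$ be the finite set of limits. Any $\varphi\in C^1_c(\R^n\setminus F)$ vanishes on $F_j$ for large $j$, so $|S|(\R^n\setminus F)\le\varepsilon(\Lambda+1)$. As $\varepsilon$ is arbitrary, $S$ is purely atomic.

We return to the whole sequence. Let $x_1,\dots,x_p\in U$ be distinct, and let $\varphi_1,\dots,\varphi_p\in C^1_c(U)$ have disjoint supports, with $0\le\varphi_i\le\varphi_i(x_i)=1$. Then
\[
\sum_{i=1}^pH(S(\varphi_i))\le\liminf_j\sum_{i=1}^pH(S_j(\varphi_i))\le\liminf_j\M_H(S_j;U).
\]
The first inequality holds because $H$ is lower semicontinuous, and the second because it is countably subadditive, even and non-decreasing on $\R^+$. As the support of $\varphi_i$ shrinks to $x_i$, we have $S(\varphi_i)\to S(\{x_i\})$. Hence $\sum_iH(S(\{x_i\}))$ satisfies the same bound, and \eqref{lsc0} follows.
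\end{proof}

\subsection{The atoms of the slices}
\begin{lemma}\label{curves}
Let $T$ and $f$ be as in \eqref{slice}, and assume that $T_t$ is a measure for a.e.\ $t$. Then there is a countable union of Lipschitz curves which, for a.e.\ $t$, contains all the atoms of $T_t$.
\end{lemma}

\begin{proof}
The function $w(t)\coloneqq(|T|+|\mu|)(\{f>t\})$ is bounded and monotone. By \eqref{slice},
\begin{equation}\label{bv}
|T_t(\varphi)-T_s(\varphi)|\le|w(t)-w(s)|\qquad\text{whenever }|\varphi|\le1,\ |\nabla\varphi|\le1.
\end{equation}
Let $D$ be the set of $t$ such that $T_t$ is a measure and $w$ is differentiable at $t$. Its complement is Lebesgue null. Fix an integer $q\ge1$ and a ball $B=B(z,\rho)$ with rational center and rational radius $\rho<1$, and write $3B\coloneqq B(z,3\rho)$. Let $A_{q,B}$ be the set of pairs $(t,x)\in D\times B$ such that
\[
|T_t|(\{x\})\ge\frac3q,\qquad|T_t|(3B\setminus\{x\})\le\frac1q,\qquad|w(t)-w(s)|\le q|t-s|\quad\text{for all }s\in\R.
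\]
If $t\in D$ and $x$ is an atom of $T_t$, then $(t,x)$ belongs to one of these countably many sets: choose first $q$ large and then $B$ small.

Let $(t,x),(s,y)\in A_{q,B}$ with $d\coloneqq|x-y|>0$. Then $d<2$ and $B(x,d)\subset3B\setminus\{y\}$. Choose $\varphi\in C^1_c(B(x,d))$ with $0\le\varphi\le\varphi(x)=d/2$ and $|\nabla\varphi|\le1$. We have
\[
|T_t(\varphi)|\ge\Bigl(\frac3q-\frac1q\Bigr)\frac d2,\qquad|T_s(\varphi)|\le\frac1q\cdot\frac d2,
\]
so \eqref{bv} yields $|x-y|\le2q^2|t-s|$. Thus $A_{q,B}$ is the graph of a Lipschitz map from a subset of $\R$ to $\R^n$. Extend each of these maps to a Lipschitz map on $\R$, and take the union of the images.
\end{proof}

\subsection{Localization}
The last ingredient is a form of the lemma on suprema of measures.

\begin{lemma}\label{local}
Let $\alpha,\nu_j$ be positive Borel measures on $\R^n$ and let $g_1,g_2,\dots$ be nonnegative Borel functions. If $\int_Ug_i\,d\alpha\le\liminf_j\nu_j(U)$ for every $i$ and every bounded open set $U$, then
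\[
\int\sup_ig_i\,d\alpha\le\liminf_j\nu_j(\R^n).
\]
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. Then each measure $g_i\alpha$ is finite, hence inner regular. Fix $p$ and partition $\R^n$ into Borel sets $A_1,\dots,A_p$ with $g_i=\max\{g_1,\dots,g_p\}$ on $A_i$. Any compact sets $K_i\subset A_i$ have disjoint bounded open neighborhoods $U_i$, so
\[
\sum_{i=1}^p\int_{K_i}g_i\,d\alpha\le\sum_{i=1}^p\liminf_j\nu_j(U_i)\le\liminf_j\nu_j(\R^n).
\]
Take the supremum over the sets $K_i$, and let $p\to\infty$.
\end{proof}

\section{Existence of minimizers}\label{sec:min}
\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: compactness.} Let $R^j=\cur{E_j,\tau_j,\theta_j}\in\mathcal C$ be a minimizing sequence with bounded costs. By Proposition~\ref{trunc} and the monotonicity of $H$, we may assume that $|\theta_j|\le m$. Choose $\delta>0$ with $y\le H(y)$ on $[0,\delta]$. By monotonicity, $y\le(1+m/\delta)H(y)$ on $[0,m]$. Since $\sigma$ has a positive minimum, it follows that
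\begin{equation}\label{bound}
\sup_j\int_{E_j}\bigl(|\theta_j|+H(\theta_j)\bigr)\,d\haus^1<+\infty.
\end{equation}
By (c), we may assume that $R^j$ and $|R^j|$ converge weakly-$*$ to finite measures $T$ and $\nu$. Passing to the limit in \eqref{bdry} for $\varphi\in C_c^\infty$, we get $\partial T=\mu$.

\medskip
\emph{Step 2: convergence of the slices.} Fix $\xi\in\R^n$ and slice by $f(x)=\xi\cdot x$. For all but countably many $t$ we have $\nu(\{f=t\})=0$. For these $t$, \eqref{slice} and (c) give $R^j_t(\varphi)\to T_t(\varphi)$ for every $\varphi\in C^1_c$. For a.e.\ $t$ all the slices $R^j_t$ are purely atomic measures. By \eqref{hmass} with $h(y)=|y|+H(y)$, \eqref{bound} and Fatou's lemma, the function
\[
\Lambda(t)\coloneqq\liminf_j\bigl(|R^j_t|(\R^n)+\M_H(R^j_t;\R^n)\bigr)
\]
is integrable on $\R$. So Lemma~\ref{atomic} applies for a.e.\ $t$: the slice $T_t$ is a purely atomic measure with $|T_t|(\R^n)\le\Lambda(t)$, and
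\begin{equation}\label{lscslice}
\M_H(T_t;U)\le\liminf_j\M_H(R^j_t;U)\qquad\text{for every open set }U.
\end{equation}

\medskip
\emph{Step 3: $T$ is a competitor.} By Lemma~\ref{curves}, almost every $T_t$ is concentrated on a fixed countable union $\Gamma_\xi$ of Lipschitz curves. Let $K$ be a compact set disjoint from $\Gamma_\xi$. Apply \eqref{disint} with $A=\R$ to a sequence of functions in $C^1_c$ with values in $[0,1]$ which converges pointwise to $\mathbf 1_K$. Since $\Lambda$ is integrable, dominated convergence gives
\[
\xi\cdot T(K)=\int_\R T_t(K)\,dt=0.
\]
By inner regularity, $\xi\cdot T$ is concentrated on $\Gamma_\xi$. Letting $\xi$ run through the standard basis, we see that $T$ is concentrated on $\Gamma_{e_1}\cup\dots\cup\Gamma_{e_n}$. By Lemma~\ref{slicing}(3), $T=\cur{E,\tau,\theta}\in\mathcal C$.

\medskip
\emph{Step 4: $T$ is optimal.} Let $(\xi_i)$ be a dense sequence in the unit ball of the dual norm of $\|\cdot\|_\sigma$, so that $\|v\|_\sigma=\sup_i|\xi_i\cdot v|$ for all $v\in\R^n$. Integrate \eqref{lscslice} in $t$, with $\xi=\xi_i$. By \eqref{hmass} and Fatou's lemma, for every open set $U$,
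\[
\int_{E\cap U}H(\theta)|\xi_i\cdot\tau|\,d\haus^1
\le\liminf_j\int_{E_j\cap U}H(\theta_j)|\xi_i\cdot\tau_j|\,d\haus^1
\le\liminf_j\nu_j(U),
\]
where $\nu_j\coloneqq H(\theta_j)\|\tau_j\|_\sigma\,\haus^1\mrestr E_j$. Lemma~\ref{local}, with $\alpha=H(\theta)\,\haus^1\mrestr E$ and $g_i=|\xi_i\cdot\tau|$, now gives $\cost(T)\le\liminf_j\cost(R^j)$. Hence $T$ solves \eqref{abot}.
\end{proof}

\section{Further remarks on relaxation}\label{sec:rem}
We now prove Theorem~\ref{relax}. In this section $k$ is arbitrary, and $H$ need not be monotone.

\subsection{Proof of lower semicontinuity and of $\cost\le\env$}
We combine the slicing argument of \cite{CDMS,BM} with Lemma~\ref{local}. Let $L\in\G$ and let $R=\cur{E,\tau,\theta}\in\mathbf R_k(\R^n)$ have compact support. Federer's slices $R_y=\langle R,p_L,y\rangle$ depend linearly on $R$, are finite purely atomic measures for a.e.\ $y\in L$, and satisfy
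\begin{equation}\label{kslice}
\int_L\M_H(R_y;U)\,dy=\int_{E\cap U}H(\theta)J(\tau,L)\,d\haus^k,\qquad\int_L\F(R_y)\,dy\le\F(R)
\end{equation}
for every Borel set $U$; see \cite[3.2.22, 4.3.1, 4.3.8]{Fed}.

Let $R^j=\cur{E_j,\tau_j,\theta_j}$ converge to $R=\cur{E,\tau,\theta}$ in the flat norm. Pass to a subsequence along which the costs tend to their lower limit and $\sum_j\F(R^j-R)<+\infty$. We claim that, for every $L$ and every bounded open set $U$,
\begin{equation}\label{klsc}
\int_{E\cap U}H(\theta)J(\tau,L)\,d\haus^k\le\liminf_j\int_{E_j\cap U}H(\theta_j)J(\tau_j,L)\,d\haus^k.
\end{equation}
Multiplication by a fixed smooth cutoff equal to $1$ on $U$ increases flat norms by at most a constant factor. So, in proving \eqref{klsc}, we may assume that all supports are compact. By \eqref{kslice}, for a.e.\ $y$ the measures $S_j\coloneqq R^j_y$ and $S\coloneqq R_y$ satisfy $\sum_j\F(S_j-S)<+\infty$.

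For every finite signed measure $Q$ and every $x$ we have $\int_0^1|Q(B(x,r))|\,dr\le\F(Q)$. Indeed, the left-hand side equals $Q(\varphi)$ for $\varphi\coloneqq\int_0^1\sgn\bigl(Q(B(x,r))\bigr)\mathbf 1_{B(x,r)}\,dr$, which is compactly supported, $1$-Lipschitz and bounded by $1$. It follows that, for every $x$, we have $S_j(B(x,r))\to S(B(x,r))$ for a.e.\ $r\in(0,1)$. Given distinct $x_1,\dots,x_p\in U$, we deduce that for a.e.\ small $r$
\[
\sum_{i=1}^pH\bigl(S(B(x_i,r))\bigr)\le\liminf_j\sum_{i=1}^pH\bigl(S_j(B(x_i,r))\bigr)\le\liminf_j\M_H(S_j;U).
\]
Letting $r\to0$ and varying the points, we obtain $\M_H(S;U)\le\liminf_j\M_H(S_j;U)$. Integration in $y$ and Fatou's lemma prove \eqref{klsc}.

Now integrate \eqref{klsc} with respect to $\gamma_i$ and use Fatou's lemma again. This gives the hypothesis of Lemma~\ref{local} for
\[
\alpha=H(\theta)\,\haus^k\mrestr E,\qquad g_i=\int J(\tau,L)\,d\gamma_i(L),\qquad\nu_j=H(\theta_j)\sigma(\tau_j)\,\haus^k\mrestr E_j.
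\]
Thus $\cost(R)\le\liminf_j\cost(R^j)$. Taking the $R^j$ polyhedral, we get $\cost\le\env$.

\subsection{Proof of $\cost\ge\env$}
The envelope $\env$ is flat lower semicontinuous by a diagonal argument, and it is subadditive because $H$ is even and subadditive. Hence it is countably subadditive along series which converge in mass.

Suppose first that $R=a\,g_\#\cur{A}$, where $a\in\R$, the map $g:\R^k\to\R^n$ parametrizes a graph as in (a), and $A$ is a finite union of dyadic cubes. The piecewise affine interpolations $g_l$ of $g$ on the standard triangulations of mesh $2^{-l}$ converge to $g$ uniformly on $A$, together with their gradients. The polyhedral currents $a\,(g_l)_\#\cur{A}$ converge to $R$ in the flat norm by the homotopy formula \cite[4.1.9, 4.1.14]{Fed}. Their costs converge to $\cost(R)$ by the area formula and the continuity of $\sigma$. So $\env(R)\le\cost(R)$.

The inequality extends to bounded Borel sets $A$ by approximation in measure. By (a) and countable subadditivity, it then holds whenever $\theta$ takes countably many values.

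For a general $R=\cur{E,\tau,\theta}$, we may assume that $\theta\ne0$ on $E$. Choose a sequence $(a_i)$ such that the points $(a_i,H(a_i))$ are dense in the graph of $H$. For $\varepsilon>0$, let $\theta_\varepsilon(x)$ be the first $a_i$ with
\[
|a_i-\theta(x)|+|H(a_i)-H(\theta(x))|\le\varepsilon|\theta(x)|.
\]
Then $R^\varepsilon\coloneqq\cur{E,\tau,\theta_\varepsilon}$ satisfies $\M(R^\varepsilon-R)\le\varepsilon\M(R)$ and
\[
\env(R^\varepsilon)\le\cost(R^\varepsilon)\le\cost(R)+\varepsilon\,\M(R)\max\sigma.
\]
Letting $\varepsilon\to0$ completes the proof of Theorem~\ref{relax}.\qed

\end{document}
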